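\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert_\infty}
\newcommand{\PP}{\mathbb{P}} \newcommand{\EE}{\mathbb{E}} \newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}} \newcommand{\x}{\mathbf{x}} \newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}} \newcommand{\g}{\mathbf{g}} \newcommand{\h}{\mathbf{h}}
\newcommand{\av}{\mathbf{a}} \newcommand{\dv}{\mathbf{d}}
\newcommand{\uv}{\mathbf{u}} \newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}} \newcommand{\E}{\mathbf{E}} \newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}} \newcommand{\one}{\mathbf{1}} \newcommand{\Sig}{\mathbf{\Sigma}}
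\newcommand{\ex}{\mathbf{e}_{\mathbf{x}}} \newcommand{\ey}{\mathbf{e}_y}
\newcommand{\cS}{\mathcal{S}} \newcommand{\cT}{\mathcal{T}} \newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}} \newcommand{\cA}{\mathcal{A}} \newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Exponential Lower Bounds and a Sharp Threshold for\\
Sparse Regression Under Bounded Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many samples any algorithm needs to recover the support of a $k$-sparse regression vector in $\R^p$ when an adversary may move every feature of every training sample by at most $\epsilon$. For coefficients of equal magnitude, the existing guarantees, including that of Maurya and Honorio for the LASSO, stop at $\epsilon$ of order $1/k$. We show that this limit cannot be passed over sub-Gaussian designs. For Gaussian designs every budget can be overcome, and we determine the price. If the covariance is unknown, the sample complexity is $\exp((2+o(1))k^2\epsilon^2)$ once this exponent dominates $\log(k\log p)$. If the covariance is known to be the identity, budgets $\sqrt k$ times larger become affordable. For $\epsilon=k^{-1/2+o(1)}$ and $\log\log p\le k^{o(1)}$, recovery then has a sharp threshold at
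\[
n=\frac{2k\,(\sqrt{\log k}+\sqrt{\log p})^2}{\EE\,(|Z|-2\epsilon\sqrt k)_+^2},\qquad Z\sim\cN(0,1).
\]
Exactly half of the shift $2\epsilon\sqrt k$ is due to the attack on the irrelevant features. The lower bounds come from explicit zero-mean attacks and are matched by polynomial-time estimators.
\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to the inputs can derail a machine learning model \cite{goodfellow}. When such changes are made to the training data, they can also alter which variables the model selects \cite{xiao,li}. This is a serious concern wherever the selected variables are themselves the conclusion of a study. A guarantee for one algorithm identifies attack budgets that are safe, but it leaves open what any algorithm could do against a larger budget.

Maurya and Honorio \cite{mh} study sparse linear regression when an adversary sees the clean features of each sample and perturbs them within a budget. Extending the analysis of \cite{wainwright}, they give a support recovery guarantee for the LASSO with $\Omega(k^2\log p)$ samples. It requires the smallest non-zero coefficient to exceed a floor that the adversary controls and that does not decrease with the sample size. Under an entrywise budget $\epsilon$, this floor can be of order $\epsilon$ times the $\ell_1$ norm of the regression vector. The matrix uncertainty selectors of Rosenbaum and Tsybakov \cite{rt} have the same floor. It disappears for independent measurement errors with known covariance \cite{lw,brt}, which excludes an adversary who looks at the data. When the budget holds only on average, as in Wasserstein contamination, non-vanishing errors are known to be unavoidable \cite{liu,chao}.

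We ask whether the floor is fundamental under a hard budget. The answer depends on the tails of the clean features. A bounded perturbation can cancel the contribution of a feature in a typical sample, but not in a sample where that contribution is unusually large. Bounded designs have no such samples, while Gaussian designs have an exponentially small fraction of them. We construct attacks that leave no other evidence about the support, and estimators that extract the evidence that remains.

Our results also bear on an observation highlighted in \cite{mh}: the sufficient sample size grows when the irrelevant features are perturbed. An upper bound cannot show that the extra samples are needed. We prove that they are needed for isotropic designs, and we compute how many.

The closest earlier result in mechanism is that of Diakonikolas et al.\ \cite{dgkpx}, where the error caused by a fraction of corrupted \emph{responses} decays like $1/\sqrt{\log n}$ because the Gaussian features are clean. Here the features of all samples are corrupted, and we obtain exact constants. We also borrow several classical ideas. These are the use of extreme design points \cite{elfving}, linear estimators that trade worst-case bias against variance \cite{donoho}, debiasing \cite{zz,jm}, and lower bounds by coupling \cite{bcm}. The factor $\sqrt{2\log k}+\sqrt{2\log p}$ is the known exact recovery boundary of the Gaussian sequence model \cite{genovese,butucea}.

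\paragraph{Our Contributions:} For $k$ coefficients of equal magnitude, the results read as follows.
\begin{itemize}
\item \textbf{Limit of the existing guarantee:} Under the assumptions of \cite{mh}, and with perfect incoherence, no estimator can lower their floor by a factor of $30$ at any sample size (Theorem~\ref{thm:unknown}).
\item \textbf{Exact exponent for unknown covariance:} For Gaussian designs and large budgets, the sample complexity is $\exp((2+o(1))k^2\epsilon^2)$. The floor can therefore be lowered by a factor of order $\sqrt{\log n}$ and no more. The upper bound uses linear programs and needs no incoherence (Theorem~\ref{thm:unknown}).
\item \textbf{Sharp threshold for known covariance:} For isotropic Gaussian designs, the exponent drops to $2k\epsilon^2$. Around the critical budget $k^{-1/2}$ we find the sample complexity up to a factor $1+o(1)$ (Theorem~\ref{thm:known}).
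\item \textbf{Value of the irrelevant features:} This threshold depends on the budgets for relevant and irrelevant features only through their sum. Attacking all features instead of only the relevant ones multiplies the exponent by four.
\end{itemize}

\section{Preliminaries and Notation}

We first recall the guarantee that serves as our benchmark. None of our proofs relies on it. The clean features $\x^{\star(j)}\in\R^p$, $j\in[n]$, are i.i.d.\ with mean zero and covariance $\Sig$, and the learner observes
\begin{equation}\label{eq:model}
y^{(j)}=\w^{\star\top}\x^{\star(j)}+e_y^{(j)},\qquad \x^{(j)}=\x^{\star(j)}+\ex^{(j)}.
\end{equation}
In matrix form, $\y=\X^\star\w^\star+\ey$ and $\X=\X^\star+\E$. The goal is to find the support $\cS$ of $\w^\star$. Write $w_{\min}=\min_{i\in\cS}|w_i^\star|$.

In \cite{mh}, the clean features and the noise are sub-Gaussian and $\Sig$ is positive definite. The perturbation $\ex$ is zero-mean and sub-Gaussian, and it may depend on the clean features of its own sample. The covariance $\mathbf\Gamma$ of the observed features satisfies the mutual incoherence condition $\ind{\mathbf\Gamma_{\cS^c\cS}\mathbf\Gamma_{\cS\cS}^{-1}}\le1-\gamma$. However large $n$ is, the sign recovery statement of \cite[Theorem 4.1]{mh} requires
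\begin{equation}\label{eq:floor}
w_{\min}\ge12\,(1+4/\gamma)\,G_{\max}\,b,\qquad
G_{\max}=\ind{\mathbf\Gamma_{\cS\cS}^{-1}},\quad b=\norm{\EE[\x\,\ex^\top\w^\star]}_\infty .
\end{equation}
For a Gaussian design and any $i\notin\cS$, the attack $\ex=\epsilon\sign(x_i^\star)\sign(\w^\star)$ gives $b\ge\epsilon\norm{\w^\star}_1\EE|x_i^\star|$. Hence, for features of unit scale, Eq.~\eqref{eq:floor} covers all attacks of entrywise size $\epsilon$ only when $\epsilon=\mathcal O(w_{\min}/\norm{\w^\star}_1)$. This is at most of order $1/|\cS|$.

\textbf{Notation:} Vectors and matrices are bold, and $\ind{\cdot}$ is the largest $\ell_1$ norm of a row. For $\cT\subseteq[p]$, $\one_\cT$ is its indicator vector and $\uv_\cT=\one_\cT/\sqrt{|\cT|}$. The $i$th basis vector is $\uv_i$. For $a\ge0$ we set
\[
\soft_a(z)=\sign(z)(|z|-a)_+,\qquad \clip_a(z)=z-\soft_a(z),
\]
applied entrywise to vectors. The variable $Z$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. We use the standard bounds $2\bar\Phi(s)\le e^{-s^2/2}$ and $s\phi(s)/(1+s^2)\le\bar\Phi(s)\le\phi(s)/s$ for $s>0$. Finally,
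\[
\Psi(a)=\EE(|Z|-a)_+^2=2(1+a^2)\bar\Phi(a)-2a\phi(a).
\]

\section{A Generative Model With a Hard Budget}

The model of \cite{mh} starts from a bounded per-sample budget and then treats the perturbation as sub-Gaussian. We keep the bound itself and measure it entrywise, as in \cite{rt}. To see which features are worth attacking, we give the support and the non-support separate budgets.

\subsection{Assumptions and Sample Complexity}

Throughout, $k\ge5$, $p\ge2k$ and $|\cS|\le k$. We choose the unit of the response so that $w_{\min}\ge1$.

\begin{assumption}[Bounded Perturbation]\label{as:budget}
Every entry of $\E$ is at most $\epsilon_1$ in absolute value in the columns $\cS$, and at most $\epsilon_2$ in the columns $\cS^c$. The noise $\ey\sim\cN(\mathbf0,\sigma^2\I)$ is independent of $(\X^\star,\E)$.
\end{assumption}

Our upper bounds hold for every such $\E$, even one chosen after seeing all of $\X^\star$. Our lower bounds use only \emph{per-sample attacks}, by which we mean $\ex^{(j)}=f(\x^{\star(j)})$ for an odd function $f$. These attacks are bounded, zero-mean and independent across samples, as \cite{mh} requires. We consider two classes of clean instances.

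\begin{assumption}[Unknown Covariance]\label{as:unknown}
$\x^\star\sim\cN(\mathbf0,\Sig)$ for an unknown $\Sig\succeq\I$ with $\max_i\Sigma_{ii}\le\kappa^2$. Moreover, $\sigma\le\kappa$ and $\norm{\w^\star}_1\le L$. Here $\kappa\ge2$ is a fixed constant and $L\ge k$.
\end{assumption}

\begin{assumption}[Isotropic Features]\label{as:known}
$\x^\star\sim\cN(\mathbf0,\I)$ and $\norm{\w^\star}_2^2+\sigma^2\le M$, where $M\ge k$.
\end{assumption}

Vectors with $k$ coefficients equal to $\pm1$ correspond to $L=k$ and $M=k+\sigma^2$. An estimator may use the budgets and the parameters of the class, and may have any running time. The \emph{sample complexity} $n^\star$ is the least $n$ at which some estimator outputs $\cS$ with probability at least $3/4$ for every instance and every attack. Since samples can be discarded, failure at one sample size implies failure at all smaller ones.

\section{Our Theoretical Analysis}

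In this section we state the two main theorems, discuss their meaning, and then prove them. The first concerns a learner who, like the LASSO, is not told the covariance.

\begin{theorem}\label{thm:unknown}
Let Assumptions \ref{as:budget} and \ref{as:unknown} hold with $\epsilon_1=\epsilon\ge\epsilon_2$, and put
\[
t_-=\epsilon\bigl(2L-2-\sqrt{k-1}\bigr),\qquad
t_+=(2\epsilon L+3)\Bigl(1+\frac{13\kappa}{\sqrt k}\Bigr),\qquad
m=\lceil4\kappa^2L^2\log p\rceil .
\]
\begin{enumerate}
\item There are two instances, with per-sample attacks on relevant features only, such that every estimator has success probability at most $\frac12+n\bar\Phi(t_-)$ on one of them.
\item Let $n\ge2m/\bar\Phi(t_+)$, and define $t$ by $n\bar\Phi(t)=2m$. An estimator $\hat\w$ computed from $p+1$ linear programs satisfies, with probability at least $1-6/p$,
\[
\norm{\hat\w-\w^\star}_\infty\le\Bigl(1+\frac{13\kappa}{\sqrt k}\Bigr)\frac{\epsilon L+1}{t}<\frac12 .
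\]
Thresholding $\hat\w$ at $1/2$ then recovers the support and the signs.
\item If $k\to\infty$ and $\epsilon^2L^2/\log(L\log p)\to\infty$, then $\log n^\star=(2+o(1))\,\epsilon^2L^2$.
\item If sub-Gaussian clean features are also allowed and $t_-\ge1$, then two instances with different supports generate the same distribution of data. Both satisfy the assumptions of \cite{mh} with $\gamma=1$, and both have $w_{\min}\ge2G_{\max}b$.
\end{enumerate}
\end{theorem}

At $\gamma=1$, Eq.~\eqref{eq:floor} reads $w_{\min}\ge60G_{\max}b$. The fourth statement shows that $60$ cannot be replaced by $2$, so only a constant can be gained in the generality of \cite{mh}. Gaussian tails allow more. After undoing the normalization, the third statement says that in its regime the smallest recoverable coefficient is
\[
w_{\min}=(1+o(1))\,\epsilon\norm{\w^\star}_1\sqrt{2/\log n}.
\]
Much larger budgets can be tolerated when the covariance is known.

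\begin{theorem}\label{thm:known}
Let Assumptions \ref{as:budget} and \ref{as:known} hold, fix $\delta\in(0,1)$, and put
\[
A=(\epsilon_1+\epsilon_2)\sqrt M,\qquad
\omega=\sqrt{2\log k}+\sqrt{2\log p},\qquad
n_0=\frac{M\omega^2}{\Psi(A)} .
\]
\begin{enumerate}
\item If $n\ge(1+\delta)n_0$, a polynomial-time estimator that does not use $M$ or $\sigma$ recovers the support and the signs with probability at least $1-2/\sqrt{\pi\log k}-1/(\delta^2k)$.
\item Let $k\to\infty$ with $\epsilon_1\sqrt M\ge k^{-o(1)}$ and $A+\log(M\log p)\le k^{o(1)}$. If $n\le(1-\delta)n_0$, the worst-case success probability of every estimator tends to zero, even for $\sigma=0$ and per-sample attacks. Hence $n^\star=(1+o(1))n_0$.
\item If $k\to\infty$, $\epsilon_2=\mathcal O(\epsilon_1)$ and $A^2/\log(M\log p)\to\infty$, then $\log n^\star=(\frac12+o(1))A^2$, with no upper limit on the budget.
\end{enumerate}
\end{theorem}

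To interpret the theorem, take $M=k$ and $\epsilon_1=\epsilon_2=\epsilon$, and note that $\log(1/\Psi(A))=A^2/2+\mathcal O(A)$ by Lemma~\ref{lem:psi}. Order $k\log p$ samples suffice as long as $\epsilon=\mathcal O(1/\sqrt k)$. At the sample size $k^2\log p$ of \cite{mh}, and with $\log\log p\le k^{o(1)}$, the largest tolerable budget is $(1+o(1))\sqrt{\log k/(2k)}$. Eq.~\eqref{eq:floor} allows only order $1/k$.

The same threshold holds for $\pm1$ coefficients at any fixed noise level. Indeed, for $M=k$ our hard instances have coefficients equal to one, and independent noise in $\y$ cannot help the learner. In the other direction, replacing $M=k$ by $k+\sigma^2$ changes $n_0$ by a factor $1+o(1)$ in the regime of statement 2, again by Lemma~\ref{lem:psi}.

The two theorems give different answers about the irrelevant features. With unknown covariance, raising $\epsilon_2$ from $0$ to $\epsilon_1$ does not change the leading exponent. With isotropic features it doubles $A$, and so quadruples the exponent. Statement 2 even allows $\epsilon_1=\epsilon_2/\log k$, in which case almost all of $A$ comes from features that do not affect the response.

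\paragraph{Proof Sketch.} Each theorem pairs an attack with an estimator.
\begin{itemize}
\item The first attack spreads the contribution of one feature over the other relevant features. This imitates a small change of $\Sig$, and it exceeds the budget only when that feature is larger than about $2\epsilon L$ (Section~\ref{sec:hide}).
\item The matching estimator puts its weight on samples with extreme features. It finds them from the corrupted data by linear programming (Section~\ref{sec:lp}).
\item For isotropic features we instead put the weight on samples with extreme responses, and test each feature separately (Section~\ref{sec:screen}).
\item The matching attack turns the data into a Gaussian sequence model in which only the soft-thresholded response carries signal (Section~\ref{sec:attack}).
\end{itemize}

\subsection{Hiding a relevant feature in the covariance}\label{sec:hide}

In this subsection we prove statements 1 and 4 of Theorem~\ref{thm:unknown}. Let $\cT=\{2,\dots,k\}$ and
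\[
\w^-=\frac{L-1}{k-1}\one_\cT,\qquad \w^+=\w^-+\uv_1,\qquad
\dv=\frac{\one_\cT}{2(L-1)},\qquad c=\frac1{1-\norm\dv_2}.
\]
The vectors $\w^\pm$ have different supports, $\ell_1$ norm at most $L$, and non-zero entries at least one. Also $\dv^\top\w^\pm=1/2$ and $\norm\dv_2\le1/(2\sqrt{k-1})\le1/4$.

Draw $\g\sim\cN(\mathbf0,c^2\I)$. In the instance with parameter $\w^\pm$, let the clean features be
\[
\x^\star=\g\mp g_1\dv=(\I\mp\dv\uv_1^\top)\g .
\]
The singular values of $\I\mp\dv\uv_1^\top$ are within $\norm\dv_2$ of one. Thus $\I\preceq\Sig\preceq(5/3)^2\I$, and Assumption~\ref{as:unknown} holds. Using the same noise in both instances, we obtain the same response $y=\g^\top\w^-+g_1/2+e_y$.

Let $R=2\epsilon(L-1)$, so that $R/c=t_-$. Since $x_1^\star=g_1$, the adversary can play
\begin{equation}\label{eq:attack1}
\ex=\pm\clip_R(x_1^\star)\,\dv,\qquad\text{which gives}\qquad \x=\g\mp\soft_R(g_1)\,\dv .
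\end{equation}
This attack is odd, supported on $\cT$, and bounded entrywise by $\epsilon$. If $|g_1|\le R$, both instances produce the same observation $(\g,y)$. The two datasets therefore differ with probability at most $2n\bar\Phi(t_-)$. When they agree, an estimator is wrong for at least one instance. Its two success probabilities thus sum to at most $1+2n\bar\Phi(t_-)$, which proves statement 1.

For statement 4, let the entries of $\g$ be independent and uniform on $\{-c,c\}$. If $t_-\ge1$, then $|g_1|\le R$ always, so $\x=\g$ in both instances. The vectors $\x^\star$ and $\ex=\pm g_1\dv$ are linear images of independent signs. Each of their linear functionals is therefore sub-Gaussian with variance proxy equal to its variance. The observed covariance is $c^2\I$, so $\gamma=1$ and $G_{\max}=c^{-2}$. Finally, $b=\norm{\EE[\g g_1]/2}_\infty=c^2/2$, and hence $2G_{\max}b=1\le w_{\min}$.

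\subsection{Recovery from extreme features}\label{sec:lp}

We now prove statements 2 and 3 of Theorem~\ref{thm:unknown}. The condition on $n$ means that $t\ge t_+\ge2\epsilon L+3$. For $\z\in\R^n$, let $\norm\z_{(m)}$ be the average of the $m$ largest values $|z_j|$. Equivalently,
\[
\norm\z_{(m)}=\max_{\av\in\cA}\av^\top\z,\qquad
\cA=\{\av\in\R^n:\norm\av_1\le1,\ \norm\av_\infty\le1/m\}.
\]
This is a norm bounded by $\norm\z_\infty$, and every $\av\in\cA$ has $\norm\av_2^2\le1/m$. The estimator has three steps, with ties broken by a fixed rule.
\begin{enumerate}
\item Compute $\tilde\w\in\argmin_{\norm\w_1\le L}\norm{\y-\X\w}_{(m)}$. Let $\bar\w$ keep its $k$ entries of largest magnitude.
\item For each $i\in[p]$, compute $\av_i\in\argmin_{\av\in\cA}\norm{\X^\top\av-t\uv_i}_\infty$.
\item Output $\hat w_i=\bar w_i+t^{-1}\av_i^\top(\y-\X\bar\w)$.
\end{enumerate}
All $p+1$ minimizations are linear programs of size polynomial in $n$ and $p$. The next lemma shows that every direction of moderate $\ell_1$ norm has enough extreme samples. It is a relative of Gluskin's theorem that the symmetric convex hull of many Gaussian points contains a large ball \cite{gluskin}.

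\begin{lemma}\label{lem:spread}
With probability at least $1-5/p$, we have $\norm\ey_{(m)}\le2\kappa t$ and
\[
\norm{\X^\star\vv}_{(m)}\ge t\norm\vv_2-\norm\vv_1/L\qquad\text{for all }\vv\in\R^p .
\]
\end{lemma}

It follows that the error of the first step is much smaller than $L$ when $k$ is large.

\begin{lemma}\label{lem:pilot}
On the event of Lemma~\ref{lem:spread}, $\norm{\bar\w-\w^\star}_1\le13\kappa\sqrt k$.
\end{lemma}

We work on this event. Since $\norm{\E\vv}_{(m)}\le\epsilon\norm\vv_1$, the minimax theorem gives
\begin{equation}\label{eq:dual}
\norm{\X^\top\av_i-t\uv_i}_\infty
=\min_{\av\in\cA}\max_{\norm\vv_1\le1}\bigl(tv_i-\av^\top\X\vv\bigr)
=\max_{\norm\vv_1\le1}\bigl(tv_i-\norm{\X\vv}_{(m)}\bigr)\le\epsilon+\frac1L .
\end{equation}
Substituting $\y=\X\w^\star-\E\w^\star+\ey$ in the third step, we obtain
\[
t(\hat w_i-w_i^\star)=(\X^\top\av_i-t\uv_i)^\top(\w^\star-\bar\w)-\av_i^\top\E\w^\star+\av_i^\top\ey .
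\]
We bound the three terms in absolute value. By Eq.~\eqref{eq:dual}, Lemma~\ref{lem:pilot} and $L\ge k$, the first is at most $13\kappa(\epsilon L+1)/\sqrt k$. The second is at most $\epsilon L$. The weights $\av_i$ depend only on $\X$, so given $\X$ the third is a centered Gaussian with variance at most $\kappa^2/m$. It is at most one for all $i$, except with probability $pe^{-m/(2\kappa^2)}\le1/p$. Adding the three bounds proves statement 2.

Statements 1 and 2 give, for $p\ge24$,
\[
\frac1{4\bar\Phi(t_-)}\le n^\star\le\Bigl\lceil\frac{2m}{\bar\Phi(t_+)}\Bigr\rceil .
\]
In the regime of statement 3, $t_\pm=(2+o(1))\epsilon L\to\infty$ and $\log m=o(\epsilon^2L^2)$. Taking logarithms completes the proof of Theorem~\ref{thm:unknown}.

\subsection{Recovery from extreme responses}\label{sec:screen}

In this subsection we prove statement 1 of Theorem~\ref{thm:known}. We need the following properties of $\Psi$.

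\begin{lemma}\label{lem:psi}
For $a\ge0$, we have $\EE(|Z|-a)_+^4\le3\Psi(a)$ and $a\le-\Psi'(a)/\Psi(a)\le a+2$. In particular, $e^{-a^2/2-2a}\le\Psi(a)\le e^{-a^2/2}$.
\end{lemma}

The estimator computes weights from the responses alone, by a convex program, and then thresholds the weighted sum of each feature:
\begin{align*}
\av&\in\argmax\bigl\{\av^\top\y:\ (\epsilon_1+\epsilon_2)\norm\av_1+\omega\norm\av_2\le1\bigr\},\\
\hat\cS&=\bigl\{i:\ |(\X^\top\av)_i|>\epsilon_2\norm\av_1+\sqrt{2\log p}\,\norm\av_2\bigr\}.
\end{align*}
It reports the signs of $\X^\top\av$ on $\hat\cS$. If $\y=\mathbf0$, it takes $\av=\mathbf0$.

Let $s^2=\mathrm{Var}(y)\le M$. The case $s=0$ is trivial, so assume $s>0$. By Gaussian conditioning, $\X^\star=\y\w^{\star\top}/s^2+\G$. Here $\G$ is independent of $\y$ and has i.i.d.\ centered Gaussian rows whose entries have variance at most one. Therefore
\begin{equation}\label{eq:score}
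(\X^\top\av)_i=w_i^\star\,\av^\top\y/s^2+(\G^\top\av)_i+(\E^\top\av)_i .
\end{equation}
Condition on $\y$ and use $2N\bar\Phi(\sqrt{2\log N})\le1/\sqrt{\pi\log N}$ for $N=k$ and $N=p$. With probability at least $1-2/\sqrt{\pi\log k}$,
\[
\max_{i\in\cS}|(\G^\top\av)_i|\le\sqrt{2\log k}\,\norm\av_2,\qquad
\max_{i\notin\cS}|(\G^\top\av)_i|\le\sqrt{2\log p}\,\norm\av_2 .
\]
The last term of Eq.~\eqref{eq:score} is bounded by $\epsilon_1\norm\av_1$ on $\cS$ and by $\epsilon_2\norm\av_1$ on $\cS^c$. Thus no irrelevant feature is selected. By the constraint on $\av$, every relevant feature is selected with the correct sign provided that $\av^\top\y/s^2>1$.

To check this inequality, let $\z=\y/s\sim\cN(\mathbf0,\I)$ and $\av_0=\soft_A(\z)$. Then $\av_0^\top\z=A\norm{\av_0}_1+\norm{\av_0}_2^2$, and so
\[
\frac{\av_0^\top\y}{s^2}\ge\frac{\av_0^\top\z}{\sqrt M}
=(\epsilon_1+\epsilon_2)\norm{\av_0}_1+\frac{\norm{\av_0}_2^2}{\sqrt M}.
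\]
If $\norm{\av_0}_2^2>M\omega^2$, a multiple of $\av_0$ is feasible and has objective value larger than $s^2$, as required. The variable $\norm{\av_0}_2^2$ has mean $\mu=n\Psi(A)\ge(1+\delta)M\omega^2$, and its variance is at most $3\mu$ by Lemma~\ref{lem:psi}. Chebyshev's inequality gives
\[
\PP\bigl[\norm{\av_0}_2^2\le M\omega^2\bigr]\le\frac{3(1+\delta)^2}{\delta^2\mu}\le\frac6{\delta^2M\omega^2}\le\frac1{\delta^2k},
\]
which proves statement 1.

The same proof applies to any known $\Sig\succeq\I$ with $\mathrm{Var}(y)\le M$. We run the estimator on $\X\Sig^{-1}$, with both budgets set to $\ind{\Sig^{-1}}\max(\epsilon_1,\epsilon_2)$. The decomposition above remains valid because $\EE[\Sig^{-1}\x^\star y]=\w^\star$ and $(\Sig^{-1})_{ii}\le1$. The covariances of Section~\ref{sec:hide} have $\ind{\Sig^{-1}}\le(1+\norm\dv_1)(1+\norm\dv_\infty)<2$. The gap between the exponents $k^2\epsilon^2$ and $k\epsilon^2$ is therefore caused by not knowing $\Sig$.

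\subsection{An optimal attack on support ($\cS$) and non-support ($\cS^c$)}\label{sec:attack}

It remains to prove the lower bounds of Theorem~\ref{thm:known}. Hiding the correlation of each feature with the response is not enough. The relevant features also satisfy an exact linear relation with a noiseless response, and the learner could search for that relation. Our attack moves the relation onto a fixed block of features, at a negligible cost in budget.

Fix an integer $1\le k_0\le k/2$ and put
\begin{equation}\label{eq:eta}
\tau=2\sqrt{\log n},\qquad \eta=\tau\sqrt{2k_0/k},\qquad
B_1=\epsilon_1\sqrt M-\eta,\qquad B=A-\eta .
\end{equation}
Assume that $B_1\ge0$. Let $\cT=[k-k_0]$ and $\cV=[p]\setminus\cT$, and let $\cJ$ be a uniformly random subset of $\cV$ of size $k_0$. We take $\sigma=0$ and
\[
\w^\star=\sqrt M\,(\cos\theta\;\uv_\cT+\sin\theta\;\uv_\cJ),\qquad \theta=\arcsin\sqrt{k_0/M}.
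\]
Its entries equal $1$ on $\cJ$ and $\sqrt{(M-k_0)/(k-k_0)}\ge1$ on $\cT$, and $\norm{\w^\star}_2^2=M$. The unit vector $\vv=-\sin\theta\,\uv_\cT+\cos\theta\,\uv_\cJ$ is orthogonal to $\w^\star$. For each $\cJ$ we can write
\[
\x^\star=z\,\w^\star/\sqrt M+\zeta\vv+\x_\perp,\qquad y=\sqrt M\,z,
\]
where $\x_\perp$ is the component orthogonal to $\uv_\cT$ and $\uv_\cJ$. The variables $z,\zeta,\x_\perp$ are independent linear functions of $\x^\star$, and $z,\zeta$ are standard normal. With $\chi(z)=\clip_B(z)-\clip_{B_1}(z)$, the attack is
\begin{equation}\label{eq:attack2}
\ex=\clip_\tau(\zeta)\,(\uv_\cJ-\vv)-\frac{\clip_{B_1}(z)}{\sqrt M}\,\one_\cJ+\frac{\chi(z)}{\sqrt M}\,\one_{\cV\setminus\cJ}.
\end{equation}
The first term moves the linear relation onto $\cT$. The second makes the features in $\cJ$ look less relevant, and the third makes the irrelevant features look more relevant.

\begin{lemma}\label{lem:reduce}
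If $B_1\ge0$, Eq.~\eqref{eq:attack2} is a per-sample attack that satisfies Assumption~\ref{as:budget}. Under it, every estimator finds $\cS=\cT\cup\cJ$ with probability at most
\[
\frac1n+\PP\Bigl[\rho>\max_{i\le k_0}\xi_i+\max_{i\le p-k}\xi_i'\Bigr],\qquad
\rho=\Bigl(\frac1M\sum_{j=1}^n\soft_B(z_j)^2\Bigr)^{1/2},
\]
where all $z_j,\xi_i,\xi_i'$ are independent standard normal variables.
\end{lemma}

For statement 2, it suffices to take $n=\lfloor(1-\delta)n_0\rfloor$. Then $n\to\infty$, and $\log n\le k^{o(1)}$ by Lemma~\ref{lem:psi}. Choose $k_0=\lceil k^{1-\delta/4}\rceil$, so that $\eta\le k^{-\delta/8+o(1)}$. For large $k$ we have $k_0\le k/2$ and $B_1\ge0$. Lemma~\ref{lem:psi} also gives
\[
\Psi(B)\le e^{\eta(A+2)}\Psi(A)=(1+o(1))\Psi(A).
\]
Hence $\EE\rho^2=n\Psi(B)/M\le(1-\delta+o(1))\omega^2$ and $\mathrm{Var}(\rho^2)\le3\,\EE\rho^2/M$. By Chebyshev's inequality, $\rho\le\sqrt{1-\delta/2}\;\omega$ with probability tending to one.

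The maximum of $N$ independent standard normal variables, divided by $\sqrt{2\log N}$, tends to one in probability. Since $\log k_0\ge(1-\delta/4)\log k$ and $p-k\ge p/2$, the sum of the two maxima in Lemma~\ref{lem:reduce} exceeds $\sqrt{1-\delta/3}\;\omega$ with probability tending to one. The success probability averaged over $\cJ$ therefore tends to zero. This proves statement 2.

For statement 3, the upper bound follows from statement 1 and $\log n_0\le A^2/2+2A+\log(8M\log p)$. For the lower bound, take $k_0=1$ and $n=\lfloor e^{(1-\delta)A^2/2}\rfloor$. Now $\eta\le2A/\sqrt k$, so $B=(1-o(1))A$, and $B_1\ge0$ for large $k$ because $\epsilon_2=\mathcal O(\epsilon_1)$. Thus $\EE\rho^2\le ne^{-B^2/2}\to0$, while the sum of the two maxima tends to infinity in probability. By Lemma~\ref{lem:reduce}, $n^\star>n$ for large $k$. Since $\delta$ is arbitrary, this completes the proof of Theorem~\ref{thm:known}.

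\section{Numerical Illustration}

Table~\ref{tab} evaluates the factor $1/\Psi(A)$ that multiplies $k\omega^2$ in the threshold of Theorem~\ref{thm:known}, for $M=k$. The entries are values of the closed-form expression, not simulations. The irrelevant features matter already at moderate budgets. At $\epsilon=1/\sqrt k$, attacking them as well forces every learner to collect about thirteen times as many samples.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Attacked features & $\epsilon\sqrt k=0.5$ & $\epsilon\sqrt k=1$ & $\epsilon\sqrt k=2$\\
\midrule
Relevant only ($\epsilon_1=\epsilon$, $\epsilon_2=0$) & $2.4$ & $6.6$ & $87$\\
All ($\epsilon_1=\epsilon_2=\epsilon$) & $6.6$ & $87$ & $1.6\times10^5$\\
\bottomrule
\end{tabular}
\caption{Limit of $n^\star/(k\omega^2)$ for isotropic Gaussian features.}\label{tab}
\end{table}

\paragraph{Concluding Remarks:} With Gaussian features, a bounded adversary cannot prevent support recovery, but it can make recovery exponentially expensive. Three questions are not settled here. First, our bounds for unknown covariance identify the leading exponent but not the polynomial factor in front of it. Second, Theorem~\ref{thm:known} is minimax over its class, and it does not give the threshold for the subclass in which noise accounts for a fixed share of $\mathrm{Var}(y)$. Third, the budget could be measured in other norms. For a Euclidean budget $r$, used in some experiments of \cite{mh}, Eq.~\eqref{eq:attack1} with $L=k$ and $\epsilon=r/\sqrt k$ already gives $n^\star\ge\frac12\exp((2-o(1))kr^2)$ when the covariance is unknown.

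\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:spread}}

\textbf{Lemma \ref{lem:spread}:} With probability at least $1-5/p$, we have $\norm\ey_{(m)}\le2\kappa t$ and $\norm{\X^\star\vv}_{(m)}\ge t\norm\vv_2-\norm\vv_1/L$ for all $\vv$.

\begin{proof}
Recall that $n\bar\Phi(t)=2m$ and $t\ge3$, and let $\h\sim\cN(\mathbf0,\I_n)$. We have
\[
\norm\h_{(m)}\le t+\frac1m\sum_j(|h_j|-t)_+,\qquad
\EE(|Z|-t)_+=2\phi(t)-2t\bar\Phi(t)\le\frac{2\bar\Phi(t)}t .
\]
Thus $\EE\norm\h_{(m)}\le t+4/t\le2t-1$. The norm is $m^{-1/2}$-Lipschitz, so Gaussian concentration gives $\PP[\norm\h_{(m)}>2t]\le e^{-m/2}\le1/p$. Since $\sigma\le\kappa$, the first claim fails with probability at most $1/p$.

For the second claim we use Gordon's comparison inequality \cite{gordon}, in the form of \cite[Theorem 3(i)]{toh}. Let $\G\in\R^{n\times p}$, $\h\in\R^n$ and $\g\in\R^p$ have independent standard normal entries. For compact sets $\mathcal U,\cA$, a continuous function $\psi$ and a real number $\lambda$,
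\[
\PP\Bigl[\min_{\uv\in\mathcal U}\max_{\av\in\cA}\ \av^\top\G\uv+\psi(\uv)<\lambda\Bigr]
\le2\,\PP\Bigl[\min_{\uv\in\mathcal U}\max_{\av\in\cA}\ \norm\uv_2\,\h^\top\av+\norm\av_2\,\g^\top\uv+\psi(\uv)\le\lambda\Bigr].
\]
Write $\X^\star=\G\Sig^{1/2}$, and take $\mathcal U=\{\Sig^{1/2}\vv:\norm\vv_1=1\}$, $\psi(\uv)=-t\norm\uv_2$ and $\lambda=-1/L$.

The number of entries of $\h$ above $t$ is binomial with mean $2m$. By the Chernoff bound, it is at least $m$ except with probability $e^{-m/4}\le1/p$. Also $\norm{\Sig^{1/2}\g}_\infty<2\kappa\sqrt{\log p}$, except with probability $2p\bar\Phi(2\sqrt{\log p})\le1/p$. On these two events, let $\av$ put weight $1/m$ on $m$ entries of $\h$ that exceed $t$. Then $\h^\top\av\ge t$, so the min-max on the right is at least
\[
-\norm{\Sig^{1/2}\g}_\infty/\sqrt m>-2\kappa\sqrt{\log p/m}\ge-1/L .
\]
Therefore, except with probability $4/p$, every $\vv$ with $\norm\vv_1=1$ satisfies $\norm{\X^\star\vv}_{(m)}\ge t\norm{\Sig^{1/2}\vv}_2-1/L$. The claim follows from $\Sig\succeq\I$ and homogeneity.
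\end{proof}

\subsection{Proof of Lemma \ref{lem:pilot}}

\textbf{Lemma \ref{lem:pilot}:} On the event of Lemma~\ref{lem:spread}, $\norm{\bar\w-\w^\star}_1\le13\kappa\sqrt k$.

\begin{proof}
Let $\vv=\tilde\w-\w^\star$. Then $\norm\vv_1\le2L$ and $\X^\star\vv=\ey-(\y-\X\tilde\w)-\E\tilde\w$. Since $\w^\star$ is feasible in the first step,
\[
\norm{\y-\X\tilde\w}_{(m)}\le\norm{\ey-\E\w^\star}_{(m)}\le2\kappa t+\epsilon L .
\]
Hence $\norm{\X^\star\vv}_{(m)}\le4\kappa t+2\epsilon L$. Lemma~\ref{lem:spread}, together with $t\ge2\epsilon L+3$ and $\kappa\ge2$, gives
\[
t\norm\vv_2\le4\kappa t+2\epsilon L+2\le4.5\,\kappa t .
\]
The vector $\bar\w$ is a closest $k$-sparse vector to $\tilde\w$, so $\norm{\bar\w-\w^\star}_2\le2\norm\vv_2\le9\kappa$. This difference has at most $2k$ non-zero entries, and $9\sqrt2<13$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:psi}}

\textbf{Lemma \ref{lem:psi}:} For $a\ge0$, we have $\EE(|Z|-a)_+^4\le3\Psi(a)$, $a\le-\Psi'(a)/\Psi(a)\le a+2$, and $e^{-a^2/2-2a}\le\Psi(a)\le e^{-a^2/2}$.

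\begin{proof}
Let $I_r=\EE(|Z|-a)_+^r=2\int_0^\infty u^r\phi(u+a)\,du$, so that $\Psi=I_2$ and $\Psi'=-2I_1$. Integration by parts gives $I_{r+1}+aI_r=rI_{r-1}$ for $r\ge2$. With $r=3$ we get $I_4\le3I_2$. With $r=2$ we get $-\Psi'/\Psi=a+I_3/I_2$, and $0\le I_3\le\sqrt{I_2I_4}\le2I_2$. Integrating from $\Psi(0)=1$ gives the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}

\textbf{Lemma \ref{lem:reduce}:} If $B_1\ge0$, Eq.~\eqref{eq:attack2} is a per-sample attack within the budgets, and every estimator succeeds with probability at most $1/n+\PP[\rho>\max_{i\le k_0}\xi_i+\max_{i\le p-k}\xi_i']$.

\begin{proof}
The attack is odd because $z$ and $\zeta$ are linear in $\x^\star$. To check the budgets, note that
\[
\uv_\cJ-\vv=\sin\theta\;\uv_\cT+(1-\cos\theta)\,\uv_\cJ
\]
is supported on $\cS$. Using $1-\cos\theta\le\sin^2\theta$, $k_0\le k/2$ and $M\ge k$, we find
\[
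\norm{\uv_\cJ-\vv}_\infty\le\max\Bigl\{\sqrt{\frac{k_0}{M(k-k_0)}},\ \frac{\sqrt{k_0}}M\Bigr\}\le\sqrt{\frac{2k_0}{Mk}} .
\]
By Eq.~\eqref{eq:eta}, the entries of $\ex$ on $\cS$ are thus bounded by $(\eta+B_1)/\sqrt M=\epsilon_1$. On $\cS^c=\cV\setminus\cJ$ they are bounded by $(B-B_1)/\sqrt M=\epsilon_2$.

Next, consider the ideal data obtained by using $\zeta$ in place of $\clip_\tau(\zeta)$. They differ from the actual data with probability at most $2n\bar\Phi(\tau)\le1/n$. Since $z-\clip_{B_1}(z)=\chi(z)+\soft_B(z)$, an ideal sample is
\[
y=\sqrt M\,z,\qquad
\x=z\cos\theta\;\uv_\cT+\frac{\chi(z)}{\sqrt M}\,\one_\cV+\frac{\soft_B(z)}{\sqrt M}\,\one_\cJ+\g,\qquad
\g=\zeta\uv_\cJ+\x_\perp .
\]
For every $\cJ$, the vector $\g$ is independent of $z$ and has the same law $\cN(\mathbf0,\I-\uv_\cT\uv_\cT^\top)$. In particular, $\g_\cV$ is standard normal and independent of $\g_\cT$. The only dependence on $\cJ$ is through the third term of $\x$.

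Condition on $z_1,\dots,z_n$, which are observed and independent of $\cJ$. If $\rho>0$, define
\[
W_i=\frac1\rho\sum_{j=1}^n\frac{\soft_B(z_j)}{\sqrt M}\Bigl(x_i^{(j)}-\frac{\chi(z_j)}{\sqrt M}\Bigr),\qquad i\in\cV .
\]
Given $\cJ$, these are independent Gaussians with variance one. Their mean is $\rho$ on $\cJ$ and zero on the other $p-k$ indices. The posterior probability of $\cJ$ is proportional to $\exp(\rho\sum_{i\in\cJ}W_i)$, so the best estimator selects the $k_0$ largest $W_i$. It succeeds exactly when $\min_{i\in\cJ}W_i>\max_{i\in\cV\setminus\cJ}W_i$. By the symmetry of the normal law, this has the same conditional probability as the event $\rho>\max_i\xi_i+\max_i\xi_i'$.

If $\rho=0$, the posterior is uniform and the best success probability is $1/\binom{|\cV|}{k_0}$. By symmetry and exchangeability, this again equals the probability of the same event. Averaging over $z_1,\dots,z_n$ and adding $1/n$ completes the proof.
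\end{proof}

\end{document}
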